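# Learning to Track a Hidden Context: Minimax Regret for Linear Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards in sequential decision problems often depend on a hidden state that drifts over time and reacts to past actions. We study linear bandits in which this state follows an unknown, stable, linear Gaussian system and is seen only through the reward of the chosen action. Earlier regret bounds for this model are of order $T^{2/3}$ against fixed action sequences, or are sublinear only when the state noise is small relative to the horizon $T$. We propose PROBE-UCB, an algorithm that competes with the best feedback policy that knows the system. For an action set $\mathcal U\subset\mathbb R^d$, its regret is of order $d\sqrt{T\min\{d,\log|\mathcal U|\}}$, up to a polynomial in the memory time, the inverse noise level and $\log(dT)$. The bound does not involve the dimension of the hidden state and requires no observability condition. Matching lower bounds show that the minimax regret is $\tilde\Theta(d\sqrt T)$ for $d$ arms and $\tilde\Theta(d^{3/2}\sqrt T)$ over general action sets.

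## 1 INTRODUCTION

Linear bandits model a learner who repeatedly chooses an action and receives a noisy linear function of it. In many applications, the coefficients of that function form a hidden, evolving context. A patient's receptiveness to a health intervention fluctuates from day to day, and a user's interests respond to earlier recommendations. Each reward then carries information about the current context, and a good policy uses it to choose the next action.

A natural model for such a context is a linear dynamical system. Trella et al. (2024) and Gornet and Sinopoli (2024) study systems that evolve on their own, and Choi et al. (2025) study systems driven by the actions. These works leave a basic question open: can a learner who does not know the system match the best policy that does, with regret of order $\sqrt T$, and at what cost in the dimension?

The obstacle is selection bias. A good policy picks actions after seeing recent rewards, so covariances computed from its data are biased. Regressing each reward on the past avoids this bias, but the regression function is a Kalman predictor, which is nonlinear in the unknown covariances. Open-loop experiments give unbiased linear measurements, but each may cost constant regret. We can afford about $\sqrt T$ of them, which gives accuracy only $T^{-1/4}$.

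We use open-loop experiments in two ways. First, they pretrain a model at which the predictor is linearized. Second, we repeat in open loop a small sample of the action strings produced by our feedback policies, and use the results to cancel the nonlinear remainder. The remainder then behaves like noise and is not amplified by the dimension.

**Our contributions.** We propose PROBE-UCB and prove a regret bound of $\tilde{\mathcal O}(d\sqrt{T\min\{d,\log|\mathcal U|\}})$ against all history-dependent policies (Theorem 4.1). We prove matching lower bounds in $d$, $|\mathcal U|$ and $T$ (Theorem 5.1). For $d$ arms, hidden dynamics raise the minimax regret from $\sqrt{dT}$ to $d\sqrt T$, even if actions have no effect on the state. If the arms are known to evolve independently, the rate returns to $\sqrt{dT}$. Our results are statistical: the algorithm is not computationally efficient, and we do not optimize the polynomial dependence on the memory time.

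### 1.1 Related works

**Bandits with latent dynamics.** The closest work is Choi et al. (2025), who obtain $\tilde{\mathcal O}(T^{2/3})$ regret against the best open-loop action sequence by exploring and then committing. For Gaussian noise, we improve both the rate and the benchmark. Trella et al. (2024) compare with an oracle that sees the hidden state, and obtain sublinear regret when the state noise is small relative to $T$. Gornet and Sinopoli (2024) act on learned linear predictors of the rewards. We know of no earlier $\sqrt T$ bound against feedback policies in these models.

Bounds of order $\sqrt T$ are known for dynamics under which a constant action is optimal (Mussi et al., 2023; Bacchiocchi et al., 2024), and for independent finite Markov arms (Ortner et al., 2012). For finite hidden chains, Zhou et al. (2021) obtain $\tilde{\mathcal O}(T^{2/3})$, and Russo et al. (2025) obtain $\tilde{\mathcal O}(\sqrt T)$ with a known observation model. Li and Stoltz (2026) treat finite hidden chains with observed side information. For static bilinear bandits, Jang et al. (2021) prove an upper bound of $\tilde{\mathcal O}(d^{3/2}\sqrt T)$.

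**Connections to broader areas.** Our proof draws on several known ideas.

- Kirschner and Krause (2019) and Yan et al. (2025) compute features from a model of an unseen context and treat its unpredictable part as martingale noise.
- Exploring for $\sqrt T$ rounds to control second-order errors appears in linear-quadratic control (Mania et al., 2019) and in parametric optimization (Liu and Wang, 2023).
- Inserting independent estimates into a Taylor series follows Cesa-Bianchi et al. (2011). Refining an estimate on fresh samples follows Gross (2011).
- Our regret recursion combines optimism (Abbasi-Yadkori et al., 2011), bounded spans of value functions (Bartlett and Tewari, 2009), and the coverage invariant of Agarwal et al. (2014).
- Our second lower bound is related to channel resolvability (Han and Verdú, 1993).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_V^2=v^\top Vv$. With $\tau$ and $\sigma_0$ from Assumption 2.1, let $Z=2dT\tau/\sigma_0$. We write $a\lesssim b$, or $a=\tilde{\mathcal O}(b)$, if $a\le C(\tau\sigma_0^{-1}\log Z)^Cb$ for an absolute constant $C$.

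The algorithm uses a large absolute constant $c$. A quantity is *polynomially bounded* if it is $O(Z^C)$ for an exponent $C$ that does not depend on $c$. It is *negligible* if it is $O(Z^{-c'})$, where $c'$ can be made arbitrarily large by increasing $c$.

## 2 PROBLEM SETUP

The learner knows the horizon $T$ and a compact action set $\mathcal U$ in the unit ball of $\mathbb R^d$. Round $t$ proceeds as follows.

**(a) Context generation.** The hidden context is
$$Y_t=\mu+\sum_{s=1}^{t-1}G_su_{t-s}+\xi_t,$$
where $u_1,\dots,u_{t-1}$ are the past actions and $(\xi_t)$ is an exogenous Gaussian process in $\mathbb R^d$.

**(b) Action and reward.** The learner chooses $u_t\in\mathcal U$ from its past actions and rewards. It observes only
$$r_t=\langle u_t,Y_t\rangle+z_t,$$
where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent noise variables.

The vector $\mu$, the matrices $G_s$, the law of $\xi$ and the variance $\sigma^2$ are unknown.

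**Assumption 2.1.** For known $\tau\ge1$ and $\sigma_0\in(0,1]$, we have $\|\mu\|\le1$, $\sigma_0\le\sigma\le1$ and $\|G_s\|\le e^{-s/\tau}$. There are matrices $\Gamma_s$, $s\ge0$, with $\|\Gamma_s\|\le e^{-s/\tau}$ such that
$$\|\mathbb E\xi_t\|\le e^{-t/\tau},\qquad \|\operatorname{Cov}(\xi_t,\xi_s)-\Gamma_{t-s}\|\le e^{-t/\tau}\quad(s\le t).$$

After rescaling the rewards, this covers every stable system
$$\zeta_{t+1}=\mathsf A\zeta_t+\mathsf Bu_t+\mathsf w_t,\qquad Y_t=\mu+\mathsf C\zeta_t \tag{2.1}$$
with i.i.d. centered Gaussian noise $\mathsf w_t$ and a Gaussian or deterministic initial state. Here $G_s=\mathsf C\mathsf A^{s-1}\mathsf B$, and $\Gamma_s$ is the stationary autocovariance of the uncontrolled output.

We also allow prior structure.

**Assumption 2.2.** All $G_s$ and $\Gamma_s$ lie in a known linear space $\mathcal M\subseteq\mathbb R^{d\times d}$.

Taking $\mathcal M=\mathbb R^{d\times d}$ imposes no restriction. Define
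$$p=d+\dim\mathcal M,\qquad \ell=\min\{d,\log(e|\mathcal U|)\}.$$
The regret is
$$\mathcal R_T=\sup_\pi\mathbb E^\pi\sum_{t=1}^Tr_t-\mathbb E\sum_{t=1}^Tr_t,$$
where $\pi$ ranges over all history-dependent policies and may depend on the true model.

**Remark 2.1.** In the instances of Theorem 5.1(a), every open-loop sequence earns zero in expectation, while feedback earns a positive amount per round. An oracle that sees $Y_t$, on the other hand, cannot be matched: if $Y_t$ is white noise, no policy can predict it.

## 3 THE PROBE-UCB ALGORITHM

The name stands for *Pretraining, Replay and Open-loop Bias Elimination*. Set
$$L=\lceil c\tau\log Z\rceil,\quad H=L\lceil c\tau\sigma_0^{-2}\log Z\rceil,\quad W=H+L+1,\quad R=cL,\quad P=\lceil c\log Z\rceil.$$
Write $\bar r$ for $r$ clipped to $[-R,R]$.

Appendix A shows that, at negligible cost, we may assume that $\mathcal U$ is finite with $\log|\mathcal U|\lesssim\ell$, that all lags beyond $L$ vanish, and that the initial transient ends at round $L$. We work in this model. Its stationary parameter is $\theta=(\mu,G_{1:L},\Gamma_{0:L},\sigma^2)$. Let $\Theta$ be the compact set of such parameters arising from Assumptions 2.1 and 2.2, and let $\theta^\star$ be the true one.

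**Blocks.** A *reset* plays a fixed action $L$ times and discards the rewards. A *block* consists of $n$ rounds following a reset, where $n$ is chosen below. A block policy uses only the history of its own block. Given its policy, a block is independent of all earlier retained data.

**Windows.** The *action window* at round $t$ is $a=(u_{t-W+1},\dots,u_t)$. If these actions are fixed in advance, the mean vector and covariance matrix of $(r_{t-H},\dots,r_t)$ are linear in $\theta$. Let $\Psi_a\theta$ list all their entries.

Quotient the parameter space by the common kernel of the maps $\Psi_a$. This preserves the law of every block and leaves a space of dimension $D\lesssim p$. Let the distribution $\varpi$ maximize $\log\det\sum_a\varpi(a)\Psi_a^\top\Psi_a$. As in Kiefer and Wolfowitz (1960), first-order optimality and a change of coordinates give
$$\sum_a\varpi(a)\Psi_a^\top\Psi_a=I/D,\qquad \|\Psi_a\|_F\le1\quad\text{for all }a. \tag{3.1}$$
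Define $|v|_\infty=\max_a\|\Psi_av\|$.

The *window* at round $t$ is $x_t=(a,y)$, where $y=(r_{t-H},\dots,r_{t-1})$. Let $f_\theta(x)$ and $v_\theta(x)$ be the conditional mean and variance of the last coordinate given $y$, under the Gaussian law described by $\Psi_a\theta$. The first two conditional moments are
$$F_\theta(x,1)=f_\theta(x),\qquad F_\theta(x,2)=f_\theta(x)^2+v_\theta(x).$$

Let $\mathcal X$ be the set of windows whose rewards lie on a grid of mesh $Z^{-c}$ in $[-R,R]$. Then $\log|\mathcal X|\lesssim\ell$. Windows are rounded to $\mathcal X$ whenever features or bonuses are computed. Each round $t\ge W$ of a block gives two *data points*, one for each $q\in\{1,2\}$, with input $(x_t,q)$ and label $\bar r_t^{\,q}$.

**Probes.** To *probe* an action window $a$, play it twice, each time after a reset. Let $\bar r,\bar r'$ be the last $H+1$ clipped rewards of the two runs, and record
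$$O_a=\big(\bar r,\ \tfrac12(\bar r-\bar r')(\bar r-\bar r')^\top\big).$$
This takes $\tilde{\mathcal O}(1)$ rounds, and $\mathbb EO_a$ is negligibly far from $\Psi_a\theta^\star$. Probing every element of a multiset $\mathcal A$ gives the *probe estimate*
$$\tilde\theta=\Lambda^{-1}\sum_{a\in\mathcal A}\Psi_a^\top O_a,\qquad \Lambda=\sum_{a\in\mathcal A}\Psi_a^\top\Psi_a.$$

**Lemma 3.1.** Let $\lambda\ge2\log(4D)$ and $\alpha\ge0$.

1. For any action windows $a_1,\dots,a_m$, there is a multiset of size at most $4D\lambda+2\alpha m+1$ with $\Lambda\succeq\lambda I+\alpha\sum_i\Psi_{a_i}^\top\Psi_{a_i}$.
2. There is $\beta\lesssim\sqrt\ell$ with the following property. For any such multiset of polynomially bounded size and any $g$ fixed before the probes,
$$|\langle g,\tilde\theta-\theta^\star\rangle|\le\beta\|g\|_{\Lambda^{-1}}$$
with probability at least $1-Z^{-c}/|\mathcal X|$. In particular, $|\tilde\theta-\theta^\star|_\infty\le\beta/\sqrt\lambda$ except with negligible probability.

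**Features.** We expand the conditional moments around a pretrained parameter $\theta_0\in\Theta$.

**Lemma 3.2.** There is $1\le\kappa_1\lesssim1$ such that, for all $x=(a,y)\in\mathcal X$, $q\in\{1,2\}$ and $|v|_\infty\le1/(2\kappa_1)$,
$$F_{\theta_0+v}(x,q)=F_{\theta_0}(x,q)+\sum_{\nu\ge1}A^\nu_{x,q}[v,\dots,v].$$
Here $A^\nu_{x,q}$ is a $\nu$-linear form determined by $\theta_0$, and
$$|A^\nu_{x,q}[v_1,\dots,v_\nu]|\le\kappa_1^\nu\prod_{s=1}^\nu\|\Psi_av_s\|.$$

Both lemmas are proved in Appendix B. Define the feature $\phi_{x,q}$ by $\langle\phi_{x,q},v\rangle=A^1_{x,q}[v]$, so that $\|\phi_{x,q}\|\le\kappa_1$. For a data point $i$, we write $a_i,x_i,q_i,\phi_i,A_i^\nu$ for the associated objects and $o_i$ for its label. The bonus for a matrix $U\succ0$, paid in rounds $t\ge W$ of a block, is
$$b_U(x)=\gamma\sum_{q=1}^2\|\phi_{x,q}\|_{U^{-1}}.$$
We use
$$n=\lceil\sqrt{\ell T/D}\rceil,\qquad \alpha=\ell/n,\qquad \lambda=\kappa n,\qquad \rho=3\beta/\sqrt\lambda.$$
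The parameters $\kappa$, $\beta'$ and $\gamma$ are specified in Section 4.2.

---

**Algorithm 1: PROBE-UCB** (stopped after $T$ rounds)

**Pretrain.** Compute a probe estimate using Lemma 3.1 with an empty list of windows. Let $\theta_0$ be a nearest point of $\Theta$ in $|\cdot|_\infty$. Set $\mathcal C_0=\Theta$.

For phases $j=1,2,\dots$, with $M=2^j$:

1. **Explore.** Set $U_1=\lambda I$. For $m=1,\dots,M$:
   - Choose $\theta'_m\in\mathcal C_{j-1}$ whose optimal block value for the payoff $\bar r+b_{U_m}$ is within $1$ of the supremum over $\mathcal C_{j-1}$.
   - Run its optimal policy $\pi_m$ for one block.
   - Set $U_{m+1}=U_m+\sum_i\phi_i\phi_i^\top$, summing over the data points of this block.

   Set $V=U_{M+1}$.

2. **Replay.** Run the list $\pi_1,\dots,\pi_M$ another $P$ times. Let $I_k$ be the data points of replay $k$, and let $\mathcal I=\bigcup_kI_k$.

3. **Probe.** Use Lemma 3.1 to choose a multiset with $\Lambda\succeq\lambda I+\alpha\sum_{i\in\mathcal I}\Psi_{a_i}^\top\Psi_{a_i}$. Compute independent probe estimates $\tilde\theta_0,\dots,\tilde\theta_P$, and set $\tilde\Delta_s=\tilde\theta_s-\theta_0$.

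4. **Estimate.** Form the corrected labels
$$\tilde o_i=o_i-F_{\theta_0}(x_i,q_i)-\sum_{\nu=2}^PA_i^\nu[\tilde\Delta_1,\dots,\tilde\Delta_\nu].$$
Starting from $\hat\Delta_0=0$, set for $k=1,\dots,P$
$$\hat\Delta_k=\hat\Delta_{k-1}+V^{-1}\Big[\lambda(\tilde\Delta_0-\hat\Delta_{k-1})+\sum_{i\in I_k}\phi_i\big(\tilde o_i-\langle\phi_i,\hat\Delta_{k-1}\rangle\big)\Big].$$

5. **Update.** Let $\mathcal C_j$ consist of all $\theta\in\Theta$ with $|\theta-\theta_0|_\infty\le\rho$ and
$$|\langle\phi_{x,q},\theta-\theta_0-\hat\Delta_P\rangle|\le\beta'\|\phi_{x,q}\|_{V^{-1}}\quad\text{for all }x\in\mathcal X,\ q\in\{1,2\}.$$
If this set is empty, use $\Theta$.

---

## 4 REGRET ANALYSIS

Section 4.1 shows that the past has a bounded effect on future value. Section 4.2 controls the estimation error and states the regret bound. Section 4.3 applies it to specific models.

### 4.1 Characterizing the effect of the past

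A *past* is the history since the start of the interaction, or since the last reset. It may be empty. The next three lemmas are proved in Appendix C.

**Lemma 4.1.** Under parameter $\theta$, suppose that a past has at least $W-1$ rounds and polynomially bounded rewards. For any next action, the conditional mean and variance of the next reward differ negligibly from $f_\theta(x_t)$ and $v_\theta(x_t)$.

Thus predictions forget the distant past. A policy need not forget it, so optimal values require a separate argument.

**Lemma 4.2.** Fix a model and at most $T$ future rounds. Suppose the payoffs are bounded by $R+1$ in absolute value and, from the $W$-th future round on, are a fixed function of $(x_t,r_t)$. Then the optimal values after any two pasts with polynomially bounded rewards differ by at most $S/2$, where $S=cWR$.

For a block policy $\pi$ and a function $b$ on $\mathcal X$, define under the true model
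$$J(\pi)=\mathbb E^\pi\sum_{t=1}^n\bar r_t,\qquad J^\star=\max_\pi J(\pi),\qquad \langle b\rangle_\pi=\mathbb E^\pi\sum_{t=W}^nb(x_t).$$
Let $e_\theta(x)$ be the total variation distance between $\mathcal N(f_\theta(x),v_\theta(x))$ and $\mathcal N(f_{\theta^\star}(x),v_{\theta^\star}(x))$. On $\mathcal X$, the means are $\tilde{\mathcal O}(1)$ and the variances are at least $\sigma_0^2/2$. Hence, for some $\kappa_2\lesssim1$,
$$e_\theta(x)\le\kappa_2\sum_{q=1}^2|F_\theta(x,q)-F_{\theta^\star}(x,q)|. \tag{4.1}$$

**Lemma 4.3.** Let $n\le T$.

1. Every policy has expected total reward at most $(T/n)J^\star+\tilde{\mathcal O}(T/n+n)$.
2. Let $0\le b\le1$ and $\theta\in\Theta$. Let $\pi$ be the dynamic-programming block policy for the payoff $\bar r+b$ under $\theta$. Its value under $\theta$ is at most $J(\pi)+\langle b\rangle_\pi+S\langle e_\theta\rangle_\pi+\tilde{\mathcal O}(1)$.

### 4.2 Regret analysis under general dynamics

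We may assume $T\ge D\ell$, because every policy has regret $\tilde{\mathcal O}(T)$. Then $\ell\le n\le T$. We require $\kappa\ge1$ to be large enough that
$$\kappa_1\rho\le\tfrac12,\qquad \lambda\ge200\kappa_1^2n\log(2DZ^c). \tag{4.2}$$

**Lemma 4.4.** There is $\beta'\lesssim\sqrt\ell$, not depending on $\kappa$, such that under (4.2) the following holds except with negligible probability. In every phase, $\theta^\star\in\mathcal C_j$, and all $\theta\in\mathcal C_j$ satisfy
$$|F_\theta(x,q)-F_{\theta^\star}(x,q)|\le2\beta'\|\phi_{x,q}\|_{V^{-1}}+4\kappa_1^2\rho^2\quad\text{for all }x\in\mathcal X,\ q\in\{1,2\}.$$

The radius is $\tilde{\mathcal O}(\sqrt\ell)$, as for linear regression with a fixed design, although the model is nonlinear and the data are adaptive. The replays remove the effect of adaptivity, and the probes remove the effect of nonlinearity. The proof is in Appendix D.

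Set $\gamma=16S\kappa_2\beta'$. Choose $\kappa\lesssim1$ so that (4.2) holds and $2\gamma\kappa_1\le\sqrt\lambda$. This is possible because $n\ge\ell$ and $\beta,\gamma\lesssim\sqrt\ell$ do not depend on $\kappa$. All bonuses are then at most $1$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, there is an absolute constant $C$ such that Algorithm 1 satisfies
$$\mathcal R_T\le C\Big(\frac{\tau\log Z}{\sigma_0}\Big)^C\sqrt{p\,\ell\,T}.$$
In particular, without any prior structure, $\mathcal R_T=\tilde{\mathcal O}(d\sqrt{\ell T})$.

The proof is in Appendix E.

### 4.3 Application of Theorem 4.1

**Latent autoregressive arms.** Let $\mathcal U$ be the standard basis, and let the mean reward of each arm be affine in a common stable Gaussian autoregression, as in Trella et al. (2024). Arm-dependent noise variances that are bounded below can be absorbed into $\xi$. The regret is $\tilde{\mathcal O}(d\sqrt T)$, with no requirement that the state noise shrink with $T$.

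**Controlled latent states.** For the system (2.1) with any action set, the regret is $\tilde{\mathcal O}(d^{3/2}\sqrt T)$. This covers the Gaussian case of Choi et al. (2025), after normalization.

**Independent arms.** Let $\mathcal U$ be the standard basis, and let $\mathcal M$ be the diagonal matrices. Then $p=2d$ and the regret is $\tilde{\mathcal O}(\sqrt{dT})$. This matches the lower bound for ordinary Gaussian bandits (Lattimore and Szepesvári, 2020, Chapter 15).

## 5 LOWER BOUNDS

Both of our constructions have the form (2.1) with a memory of one round. The first hides a pair of arms such that one predicts the other. The second hides a codeword among random vectors of the same length, so the learner must approximately decode each candidate before rejecting it.

**Theorem 5.1.** There are absolute constants $c_0,C_0>0$ such that the following holds for $d\ge C_0$, $\tau=\sigma_0=1$ and $\mathcal M=\mathbb R^{d\times d}$.

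**(a)** Let $\mathcal U$ be the standard basis and $T\ge d^2$. Every algorithm has $\mathcal R_T\ge c_0d\sqrt T$ on some instance in which $\mu$ and all $G_s$ vanish.

**(b)** Let $k$ be an integer with $C_0\log d\le k\le d/2$, and let $T\ge d^4$. There is an action set with $\log|\mathcal U|\le k$ on which every algorithm has $\mathcal R_T\ge c_0d\sqrt{kT}$ for some instance.

The proof is in Appendix F. For fixed $\tau$ and $\sigma_0$, and for the stated horizons, Theorems 4.1 and 5.1 determine the minimax regret up to logarithmic factors. It is $d\sqrt T$ for $d$ arms and $d^{3/2}\sqrt T$ in the worst case over action sets.

**Discussion and future directions.** Three questions remain open. The first is the sharp dependence on $\tau$ and $\sigma_0$. The second is whether a polynomial number of calls to a planner for known systems suffices. The third is what can be achieved without Gaussian noise, when means and covariances no longer determine the optimal policy.

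## A Preliminaries

### A.1 Reduction to finite memory

For a fixed action sequence $u$, the rewards are Gaussian with mean $\mathbf m(u)$ and covariance $\Sigma(u)\succeq\sigma_0^2I$. The entries indexed by rounds up to $t$ depend only on $u_{1:t}$. Integrating out $\xi$ shows that the trajectory density under any policy is
$$\prod_t\pi(u_t\mid u_{1:t-1},r_{1:t-1})\cdot\mathcal N\big(r;\mathbf m(u),\Sigma(u)\big). \tag{A.1}$$
Thus the next reward follows the usual Gaussian conditional law, even under adaptive play. Conversely, any family $(\mathbf m(u),\Sigma(u))$ with this causal structure and positive definite covariances defines an environment through (A.1).

Delete the terms $G_s$ for $s>L$ and $\mathbb E\xi_t$ for $t>L$. For $t>L$ and $s\le t$, replace $\operatorname{Cov}(\xi_t,\xi_s)$ by $\Gamma_{t-s}\mathbf 1\{t-s\le L\}$. The changes in the entries of $\mathbf m(u)$, and the absolute row sums of the change in $\Sigma(u)$, are negligible at every horizon. The new covariance has bandwidth $L$ and satisfies
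$$\tfrac12\sigma_0^2I\preceq\Sigma(u)\preceq7\tau I, \tag{A.2}$$
where the upper bound follows from its absolute row sums.

If $\log(e|\mathcal U|)>d$, also round actions to a $Z^{-c}$-net contained in $\mathcal U$. The logarithm of its size is $O(cd\log Z)$, and rounding changes $\mathbf m$ and $\Sigma$ negligibly.

For polynomially bounded rewards, these changes alter the logarithm of (A.1) negligibly. In the original model, $|r_t|\le1+\tau+\|\xi_t\|+|z_t|$, so larger rewards have negligible probability. Hence the trajectory laws are negligibly far apart in total variation, uniformly over policies. Total rewards have polynomially bounded second moments in both models, by this bound and (A.3) below. By Cauchy–Schwarz, their expectations also differ negligibly.

### A.2 Innovations and resets

The Cholesky factor $\mathsf K$ of $\Sigma(u)$ has bandwidth $L$, and its rows have norm $\sqrt{\Sigma_{tt}}\le2$. Under any policy,
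$$r_t=\mathbf m_t+\sum_{s=\max\{1,t-L\}}^t\mathsf K_{ts}g_s, \tag{A.3}$$
where the standardized innovations $g_s$ are i.i.d. $\mathcal N(0,1)$ and $|\mathbf m_t|\le2+\tau$. Except with negligible probability, all $|g_s|\le\sqrt{c\log Z}$. On this event, which we call $\mathcal E$, all rewards and their conditional means lie in $[-R/2,R/2]$. The same argument applies within blocks.

Integrating the discarded rewards out of (A.1) leaves a block-diagonal covariance, because rounds separated by a reset are more than $L$ apart. The means after a reset depend only on the reset action and later actions. This proves the independence stated in Section 3.

### A.3 A concentration inequality

**Lemma A.1.** Let $X_1,\dots,X_m$ be adapted $D\times D$ matrices with $0\preceq X_i\preceq I$, and let $\bar X=\sum_i\mathbb E_{i-1}X_i$. For $\eta\in(0,1]$, with probability at least $1-\delta$,
$$\pm\Big(\sum_iX_i-\bar X\Big)\preceq\eta\bar X+\eta^{-1}\log(2D/\delta)\,I.$$

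*Proof.* We use the following consequence of Lieb's theorem (Tropp, 2011): for a fixed symmetric $Q$ and a random symmetric $X$, $\mathbb E\operatorname{tr}e^{Q+X}\le\operatorname{tr}e^{Q+\log\mathbb Ee^X}$.

For $|s|\le1$, we have $e^{sX_i}\preceq I+(e^s-1)X_i$, so $\log\mathbb E_{i-1}e^{sX_i}\preceq(s+s^2)\mathbb E_{i-1}X_i$. Iterating gives
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_iX_i-(s+s^2)\bar X\Big)\le D.$$
Apply Markov's inequality with $s=\pm\eta$. ∎

## B Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (3.1), the matrix $Q=2\lambda I+\alpha\sum_i\Psi_{a_i}^\top\Psi_{a_i}$ is a nonnegative combination of the matrices $\Psi_a^\top\Psi_a$, with total weight $w=2D\lambda+\alpha m$. Draw $\lceil2w\rceil$ windows independently in proportion to these weights. Then $\mathbb E\Lambda\succeq2Q$. Lemma A.1 with $\eta=\delta=1/2$ gives $\Lambda\succeq Q-2\log(4D)I$ with positive probability. This proves part 1.

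For part 2, write
$$\langle g,\tilde\theta-\theta^\star\rangle=\sum_{a\in\mathcal A}\langle\Psi_a\Lambda^{-1}g,\ O_a-\Psi_a\theta^\star\rangle,\qquad \sum_{a\in\mathcal A}\|\Psi_a\Lambda^{-1}g\|^2=\|g\|_{\Lambda^{-1}}^2.$$
The measurements are independent, have norm $\tilde{\mathcal O}(1)$, and have negligible bias. Hoeffding's inequality gives the first claim, since $\log(Z^c|\mathcal X|)\lesssim\ell$. For the second, apply the first to every row of every $\Psi_a$, and use $\Lambda\succeq\lambda I$ and $\|\Psi_a\|_F\le1$. ∎

*Proof of Lemma 3.2.* Let $*$ index the last coordinate of a window. Then
$$f=\mathbf m_*+\Sigma_{*y}\Sigma_{yy}^{-1}(y-\mathbf m_y),\qquad v=\Sigma_{**}-\Sigma_{*y}\Sigma_{yy}^{-1}\Sigma_{y*}.$$
View these as functions of the listed entries of $(\mathbf m,\Sigma)$. On the complex Euclidean ball of radius $r_0=\sigma_0^2/4$ around $\Psi_a\theta_0$, (A.2) gives $\|\Sigma_{yy}^{-1}\|\le4/\sigma_0^2$. So $f$ and $f^2+v$ are holomorphic there and bounded by some $1\le\kappa_0\lesssim1$.

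By Cauchy's estimate, the homogeneous Taylor polynomial of degree $\nu$ has norm at most $\kappa_0r_0^{-\nu}$. By polarization, its symmetric multilinear form has norm at most $(\nu^\nu/\nu!)\kappa_0r_0^{-\nu}\le(e\kappa_0/r_0)^\nu$. Compose with $\Psi_a$ and take $\kappa_1=e\kappa_0/r_0$. ∎

## C Proofs of Results in Section 4.1

*Proof of Lemma 4.1.* Let $\Sigma$ be the covariance of the past rewards and $r_t$, and let $\Sigma'$ be its last $(H+1)\times(H+1)$ principal block. The conditional variance is $1/(\Sigma^{-1})_{tt}$, and the conditional mean is
$$\mathbf m_t-\sum_{s<t}\frac{(\Sigma^{-1})_{ts}}{(\Sigma^{-1})_{tt}}(r_s-\mathbf m_s).$$
The same formulas with $\Sigma'$ give $v_\theta$ and $f_\theta$. By (A.2),
$$\Sigma^{-1}=\frac1{7\tau}\sum_{k\ge0}\Big(I-\frac{\Sigma}{7\tau}\Big)^k,$$
and likewise for $\Sigma'$. Since the bandwidth is $L$, the last rows of the two $k$-th terms agree for $k\le H/L$, after padding with zeros. Each remaining tail has norm at most $2\sigma_0^{-2}(1-\sigma_0^2/(14\tau))^{H/L}$, which is negligible. The claim follows because $(\Sigma^{-1})_{tt}\ge1/(7\tau)$. ∎

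*Proof of Lemma 4.2.* Let $h,h'$ be the two pasts, and number the future rounds from $1$. Given a policy $\pi$ for $h$, we construct a policy for $h'$. It maintains a virtual history extending $h$ and plays the action that $\pi$ prescribes for this history. After observing the real reward $r'_t$, it appends a virtual reward $r_t$ as follows.

- For $t\le2W$, it chooses $r_t$ to have the same standardized innovation $g_t$ in the virtual history as $r'_t$ has in the real one.
- For $t>2W$, it sets $r_t=r'_t$.

Through round $2W$, the virtual history has exactly the law of $\pi$ started from $h$. By (A.2), the innovations within $h$ and $h'$ are polynomially bounded. By (A.3), so are all real and virtual rewards, outside a negligible event.

Consider the hybrid history consisting of $h$ followed by the real actions and rewards, and let $\tilde g_t$ be its innovations. For $t\ge W$, the hybrid and real histories have the same window. Lemma 4.1 shows that $\tilde g_t-g_t$ is negligible for these rounds.

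The hybrid and virtual histories have the same actions, and hence the same mean vector and Cholesky factor. For $W+L\le t\le2W$,
$$r'_t-r_t=\sum_{s=t-L}^t\mathsf K_{ts}(\tilde g_s-g_s)$$
is therefore negligible. Consequently, the real and virtual windows differ negligibly in every round after $2W$.

By Lemma 4.1 again, the law of the next real reward is then negligibly far, in total variation, from the law prescribed by the virtual history. Coupling round by round shows that the whole virtual trajectory is negligibly far from a run of $\pi$ from $h$.

Real and virtual payoffs agree after round $3W$. The constructed policy thus loses at most $6W(R+1)+1\le S/2$. Exchanging $h$ and $h'$ completes the proof. ∎

*Proof of Lemma 4.3.* For part 1, clipping changes the expected total reward negligibly. Split the horizon into $\lfloor T/n\rfloor$ intervals of length $n$ and a remainder. The past before each interval is polynomially bounded, except with negligible probability. By Lemma 4.2, the conditional value of the interval is then at most $J^\star+S/2$. The remainder contributes at most $nR$, and $|J^\star|\le nR$.

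For part 2, let $\mathcal V_t$ be the optimal value function under $\theta$. Let $\mathbb P_t$ and $\mathbb P_t^\star$ be the laws of the next reward under $\theta$ and $\theta^\star$. Telescoping the Bellman equations gives
$$\mathcal V_1-J(\pi)-\langle b\rangle_\pi=\sum_{t=1}^n\mathbb E^\pi\int(\bar r_t+\mathcal V_{t+1})\,d(\mathbb P_t-\mathbb P_t^\star).$$
Outside negligible events, the past and the next reward under either law are polynomially bounded. By Lemma 4.2, the integrand then oscillates by at most $S$.

Bound the total variation distance by $1$ for $t<W$. For $t\ge W$, Lemma 4.1 bounds it by $e_\theta(x_t)$ plus a negligible term. Rounding the window has a negligible effect on $\mathcal E$, since $f_\theta$ is affine in $y$ with polynomially bounded coefficients. Summing proves the claim. ∎

## D Proof of Lemma 4.4

For the analysis, let the last phase run to completion. Every phase that starts has $Mn\le2T$, so there are $O(\log(2T))$ phases. It suffices to treat one.

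Let $\Delta=\theta^\star-\theta_0$ and $\varepsilon_s=\tilde\theta_s-\theta^\star$. By Lemma 3.1 and the choice of $\theta_0$, except with negligible probability,
$$|\Delta|_\infty\le2\beta/\sqrt\lambda\le\rho,\qquad |\tilde\Delta_s|_\infty\le\rho\quad(0\le s\le P). \tag{D.1}$$

**Step 1: The replays have similar Gram matrices.** Let $V_k=\lambda I+\sum_{i\in I_k}\phi_i\phi_i^\top$. Let $\bar V$ be $\lambda I$ plus the sum, over $m$, of the expected Gram matrix of one block of $\pi_m$.

Each block contributes a matrix of norm at most $2n\kappa_1^2$. Apply Lemma A.1 with $\eta=1/10$ and $\delta=Z^{-c}$ to the exploration step and to each replay. By (4.2), $V$ and every $V_k$ lie between $0.9\bar V$ and $1.1\bar V$, except with negligible probability. Hence
$$\tfrac12V\preceq V_k\preceq\tfrac32V\qquad(1\le k\le P). \tag{D.2}$$

**Step 2: Decomposing the corrected labels.** Let $\eta_i$ be $o_i$ minus its conditional mean just before the reward is drawn. Then $|\eta_i|\le2R^2$. On $\mathcal E$, Lemma 4.1 shows that this conditional mean is negligibly far from $F_{\theta^\star}(x_i,q_i)$.

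By Lemma 3.2 and (D.1), the Taylor terms of order above $P$ sum to at most $2^{-P}$. For the other terms, multilinearity gives
$$A_i^\nu[\tilde\Delta_1,\dots,\tilde\Delta_\nu]-A_i^\nu[\Delta,\dots,\Delta]=\sum_{s=1}^\nu A_i^\nu[\tilde\Delta_1,\dots,\tilde\Delta_{s-1},\varepsilon_s,\Delta,\dots,\Delta].$$
Define $g_{i,s}$ by
$$\langle g_{i,s},v\rangle=\sum_{\nu=\max\{2,s\}}^PA_i^\nu[\tilde\Delta_1,\dots,\tilde\Delta_{s-1},v,\Delta,\dots,\Delta].$$
Then, for negligible $\chi_i$,
$$\tilde o_i=\langle\phi_i,\Delta\rangle+\eta_i-\sum_{s=1}^P\langle g_{i,s},\varepsilon_s\rangle+\chi_i. \tag{D.3}$$
The vector $g_{i,s}$ is determined before the probes for $\tilde\theta_s$ are made. Since $\kappa_1\rho\le1/2$, on (D.1) it satisfies
$$|\langle g_{i,s},v\rangle|\le2\kappa_1^2\rho\,\|\Psi_{a_i}v\|. \tag{D.4}$$

**Step 3: Unrolling the iteration.** The update can be written as
$$\hat\Delta_k-\Delta=(I-V^{-1}V_k)(\hat\Delta_{k-1}-\Delta)+V^{-1}\Big[\lambda\varepsilon_0+\sum_{i\in I_k}\phi_i(\tilde o_i-\langle\phi_i,\Delta\rangle)\Big].$$
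Fix $\phi=\phi_{x,q}$ and define
$$h_k=V^{-1}(I-V_{k+1}V^{-1})\cdots(I-V_PV^{-1})\phi,\qquad w_i=\langle h_k,\phi_i\rangle\quad(i\in I_k).$$
On (D.2),
$$\|h_k\|_V\le2^{k-P}\|\phi\|_{V^{-1}},\qquad \sum_{i\in I_k}w_i^2\le2\|h_k\|_V^2,\qquad \|w\|\le2\|\phi\|_{V^{-1}}. \tag{D.5}$$
Using (D.3), we obtain
$$\langle\phi,\hat\Delta_P-\Delta\rangle=\sum_iw_i\eta_i+\Big\langle\lambda\sum_kh_k,\varepsilon_0\Big\rangle-\sum_{s=1}^P\Big\langle\sum_iw_ig_{i,s},\varepsilon_s\Big\rangle+\chi, \tag{D.6}$$
where $|\chi|\le2^{-P}\|\Delta\|_V\|\phi\|_{V^{-1}}+\sum_i|w_i\chi_i|$.

By (3.1), $\|\Delta\|^2\le D\rho^2$. By (4.2), $\|V\|\le\lambda(1+M)$. Hence $\|\Delta\|_V^2\le9\beta^2D(1+M)$, and $\chi$ is a negligible multiple of $\|\phi\|_{V^{-1}}$.

**Step 4: Bounding the three main terms.** Each deviation inequality below is applied without conditioning on $\mathcal E$, (D.1) or (D.2), and fails with probability at most $Z^{-c}/|\mathcal X|$. We then intersect with those events.

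*Reward noise.* Given the exploration step, the replays are independent. The vector $h_k$ depends only on that step and on the replays after $k$. Condition on these data. Then $\sum_{i\in I_k}w_i\eta_i$ is a martingale, where the two data points of a round form one increment.

Stop this martingale before its predictable sum $\sum w_i^2$ exceeds $2\|h_k\|_V^2$. Azuma's inequality bounds the stopped sum by $\tilde{\mathcal O}(\sqrt\ell)\|h_k\|_V$. On (D.2), no stopping occurs. Summing over $k$ gives $\tilde{\mathcal O}(\sqrt\ell)\|\phi\|_{V^{-1}}$.

*Regularization.* The vector $h=\sum_kh_k$ is fixed before the probes. Lemma 3.1 gives
$$|\langle\lambda h,\varepsilon_0\rangle|\le\beta\lambda\|h\|_{\Lambda^{-1}}\le\beta\sqrt\lambda\,\|h\|\le\beta\|h\|_V\le2\beta\|\phi\|_{V^{-1}}.$$

*Nonlinear remainder.* By (D.4), Cauchy–Schwarz and the choice of $\Lambda$, every $v$ satisfies
$$\Big|\Big\langle\sum_iw_ig_{i,s},v\Big\rangle\Big|\le2\kappa_1^2\rho\|w\|\Big(\sum_i\|\Psi_{a_i}v\|^2\Big)^{1/2}\le\frac{2\kappa_1^2\rho}{\sqrt\alpha}\|w\|\,\|v\|_\Lambda.$$
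Moreover, $\rho^2/\alpha=9\beta^2/(\kappa\ell)\le9\beta^2/\ell\lesssim1$. Thus
$$\Big\|\sum_iw_ig_{i,s}\Big\|_{\Lambda^{-1}}\lesssim\|\phi\|_{V^{-1}}.$$
This vector is fixed before the probes for $\tilde\theta_s$. Lemma 3.1 therefore bounds each of the $P$ remainder terms in (D.6) by $\tilde{\mathcal O}(\sqrt\ell)\|\phi\|_{V^{-1}}$.

**Step 5: Conclusion.** A union bound over $(x,q)$ gives
$$|\langle\phi_{x,q},\hat\Delta_P-\Delta\rangle|\le\beta'\|\phi_{x,q}\|_{V^{-1}}$$
for some $\beta'\lesssim\sqrt\ell$ that does not depend on $\kappa$. Together with (D.1), this shows $\theta^\star\in\mathcal C_j$.

For any $\theta\in\mathcal C_j$, the linear terms of $F_\theta$ and $F_{\theta^\star}$ differ by at most $2\beta'\|\phi_{x,q}\|_{V^{-1}}$. Each Taylor remainder is at most $\sum_{\nu\ge2}(\kappa_1\rho)^\nu\le2\kappa_1^2\rho^2$. ∎

## E Proof of Theorem 4.1

Let $N=\sqrt{D\ell T}$ and $\operatorname{gap}(\pi)=J^\star-J(\pi)$. Since $T\ge D\ell$ and $Mn\le2T$, we have
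$$n,\quad T/n,\quad M\ell,\quad \alpha T,\quad D\lambda\ \lesssim\ N. \tag{E.1}$$
Events of negligible probability contribute negligibly to the regret, so we work on the event of Lemma 4.4.

**Step 1: The total bonus.** Fix a phase and write $b_m=b_{U_m}$. By (4.2), $U_{m+1}\preceq U_m+\lambda I\preceq2U_m$. Using $t\le2\log(1+t)$ on $[0,1]$,
$$\sum_{m=1}^M\operatorname{tr}\big(U_m^{-1}(U_{m+1}-U_m)\big)\le2\log\frac{\det V}{\det(\lambda I)}\le2D\log(1+M).$$
By Cauchy–Schwarz, the bonuses collected during exploration sum to at most
$$\gamma\sqrt{4MnD\log(1+M)}\lesssim N.$$
Each block collects at most $n$. The scalar case of Lemma A.1 therefore gives, except with negligible probability,
$$\sum_{m=1}^M\langle b_m\rangle_{\pi_m}\lesssim N. \tag{E.2}$$

**Step 2: An invariant.** We construct numbers $\epsilon_j$ with $2^j\epsilon_j\lesssim N$ such that
$$S\langle e_\theta\rangle_\pi\le\tfrac18\operatorname{gap}(\pi)+\epsilon_j\quad\text{for all }\theta\in\mathcal C_j\text{ and all block policies }\pi. \tag{E.3}$$
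For $j=0$, take $\epsilon_0=Sn$.

Suppose (E.3) holds for $j-1$. Since $\theta^\star\in\mathcal C_{j-1}$, the choice of $\theta'_m$ and Lemma 4.3(2) give, for every $\pi$,
$$J(\pi)+\langle b_m\rangle_\pi\le J(\pi_m)+\langle b_m\rangle_{\pi_m}+\tfrac18\operatorname{gap}(\pi_m)+\epsilon_{j-1}+\tilde{\mathcal O}(1).$$
Average over $m$ and use $b_V\le b_m$. By (E.1) and (E.2), there is $\omega_j\ge0$ with $M\omega_j\lesssim N$ such that
$$\langle b_V\rangle_\pi+\frac7{8M}\sum_{m=1}^M\operatorname{gap}(\pi_m)\le\operatorname{gap}(\pi)+\epsilon_{j-1}+\omega_j. \tag{E.4}$$

By Lemma 4.4, (4.1) and the choice of $\gamma$, every $\theta\in\mathcal C_j$ satisfies
$$Se_\theta(x)\le\tfrac18b_V(x)+8S\kappa_2\kappa_1^2\rho^2.$$
Combining this with (E.4) proves (E.3) with
$$\epsilon_j=\tfrac18(\epsilon_{j-1}+\omega_j)+8S\kappa_2\kappa_1^2n\rho^2.$$
Since $n\rho^2\lesssim\ell$, we have $2^j\epsilon_j\le\frac14\,2^{j-1}\epsilon_{j-1}+\tilde{\mathcal O}(N)$. Hence $2^j\epsilon_j\lesssim N$, uniformly in $j$.

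**Step 3: Summing the regret.** Take an optimal $\pi$ in (E.4). This gives $\sum_m\operatorname{gap}(\pi_m)\lesssim N$ in every phase. Each policy is run $P+1$ times, and there are logarithmically many phases. The gaps of all blocks therefore sum to $\tilde{\mathcal O}(N)$.

By Lemma 3.1 and (E.1), the number of rounds spent in resets, probes and an unfinished last block is
$$\tilde{\mathcal O}(T/n+D\lambda+\alpha T+n)=\tilde{\mathcal O}(N).$$
Each such round has clipped reward at least $-R$, while $|J^\star|/n\le R$. Whether a block will finish is known when it starts, so a finished block with policy $\pi$ has conditional expected clipped reward $J(\pi)$.

The learner's expected reward is thus at least $(T/n)J^\star-\tilde{\mathcal O}(N)$. Lemma 4.3(1) and $D\lesssim p$ complete the proof. ∎

## F Proof of Theorem 5.1

In both constructions, $\mu=0$ and $\sigma=1$.

### F.1 Proof of part (a)

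Let $\mathsf w_t\sim\mathcal N(0,I_d)$, $t\ge0$, be independent. Under the null model $\mathbb P_0$, set $\xi_t=\mathsf w_t$. For each of the $m=d(d-1)$ ordered pairs of distinct arms $(a,b)$, define $\mathbb P_{ab}$ by changing one coordinate:
$$\xi_t(b)=\sqrt{1-\epsilon^2}\,\mathsf w_t(b)+\epsilon\,\mathsf w_{t-1}(a).$$
Take $\epsilon=c_1\sqrt{m/T}$ for a small absolute constant $c_1$. Then $\Gamma_0=I$ and $\|\Gamma_1\|=\epsilon\le1/e$, so Assumption 2.1 holds.

Under $\mathbb P_{ab}$, the conditional law of $r_t$ is $\mathcal N(\epsilon r_{t-1}/2,\,2-\epsilon^2/2)$ if arm $b$ is played directly after arm $a$. Otherwise it is $\mathcal N(0,2)$. Let $N_{ab}$ count the rounds of the first kind.

In each pair of rounds, an informed policy can play $a$, and then play $b$ if the reward was positive and $a$ otherwise. It earns $\lfloor T/2\rfloor\epsilon/(2\sqrt\pi)\ge\epsilon T/12$. By Cauchy–Schwarz, the learner earns at most
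$$\frac\epsilon2\sqrt{2T\,\mathbb E_{ab}N_{ab}}.$$

A round counted by $N_{ab}$ contributes at most $\epsilon^2(1+r_{t-1}^2)$ to the chain rule for $\operatorname{KL}(\mathbb P_0\|\mathbb P_{ab})$, and other rounds contribute nothing. Hence $\sum_{a\ne b}\operatorname{KL}(\mathbb P_0\|\mathbb P_{ab})\le3\epsilon^2T$. By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_{a\ne b}\mathbb E_{ab}N_{ab}\le\frac Tm+T\sqrt{\frac{3\epsilon^2T}{2m}}\le\frac T{288}$$
for large $d$ and small $c_1$. For some pair, the learner therefore earns at most $\epsilon T/24$. Its regret is at least $\epsilon T/24=\Omega(d\sqrt T)$. ∎

### F.2 Proof of part (b)

**The code.** We use the following theorem of Vapnik and Chervonenkis (1971). For a family of sets of VC dimension $v$ and any probability measure, there is a multiset of size $O(v\eta^{-2}\log(v/\eta))$ whose frequencies approximate the probabilities of all these sets within $\eta$.

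Superlevel sets of quadratic polynomials on $\{\pm1\}^k$ have VC dimension at most $(k+1)^2$. Apply the theorem to the uniform measure with $\eta=e^{-k/40}$. For large $k$, this gives a multiset $\mathcal K\subset\{\pm1\}^k$ of *codewords* with $|\mathcal K|\le e^{k/16}$.

**The instances.** Let $d'=\lfloor d/2\rfloor$, and call the first $d'$ basis vectors *keys*. Form $\lfloor d'/k\rfloor$ disjoint groups of $k$ coordinates from the remaining coordinates. The actions are the keys and the vectors $w/\sqrt k$, with $w\in\mathcal K$, placed on any one group. Then $|\mathcal U|\le d+de^{k/16}\le e^k$.

A *cell* is a pair consisting of a key and a group. There are $m=d'\lfloor d'/k\rfloor=\Theta(d^2/k)$ cells. Assign a vector $s_i\in\{\pm1\}^k$ to each cell $i$, and set
$$\epsilon=k\sqrt{\frac{m}{2000\,T}}.$$

Let $\xi=0$, and let $G_1$ be the only nonzero lag matrix. For each cell $i$, the column of $G_1$ indexed by its key equals $\epsilon s_i/\sqrt k$ on its group. All other entries are zero. Since $T\ge d^4$, we have $\|G_1\|\le\epsilon\sqrt m\le1/e$.

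A *visit* to cell $i$ consists of playing its key and then a codeword $w$ on its group. The second of these rounds has mean reward $\epsilon\langle w,s_i\rangle/k$. All other rounds have mean zero, and there are at most $\lfloor T/2\rfloor$ visits.

Under $\mathbb P_0$, let the $s_i$ be independent and uniform. Fix a cell whose number of visits $N_*$ satisfies $\mathbb E_0N_*\le T/m$, and call its vector $s$. Under $\mathbb P_1$, draw $s$ uniformly from $\mathcal K$ and leave the other vectors uniform.

**The likelihood ratio.** Let $O$ consist of the trajectory and the vectors of all other cells. Let $q_O$ be the posterior density of $s$ under $\mathbb P_0$, relative to the uniform measure. By Bayes' rule,
$$\frac{d\mathbb P_1}{d\mathbb P_0}(O)=\frac1{|\mathcal K|}\sum_{w\in\mathcal K}q_O(w).$$
Because the noise is Gaussian, $\log q_O$ is a quadratic polynomial.

Flipping one coordinate of $s$ changes the mean of a visit by $2\epsilon/k$. By independence of the coordinates and convexity of KL divergence,
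$$I(s;O)\le\sum_{j=1}^kI\big(s(j);O\mid s(-j)\big)\le k\cdot\frac12\Big(\frac{2\epsilon}k\Big)^2\mathbb E_0N_*\le\frac k{1000}.$$
So, with $\mathbb P_0$-probability at least $0.9$, the posterior has KL divergence at most $k/100$ from the uniform measure.

Fix such an $O$ and let $Q=e^{k/50+2}$. The posterior mean of $(\log q_O)_+$ is at most $k/100+1$. By Markov's inequality, the set $\{q_O>Q\}$ has posterior mass at most $1/2$. Hence the uniform average of $\min\{q_O,Q\}$ is at least $1/2$.

Integrating the approximation property of $\mathcal K$ over the superlevel sets of $q_O$ gives, for large $k$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}(O)\ge\frac12-Q\eta\ge\frac14. \tag{F.1}$$

**The regret.** Let $E$ be the event that the posterior divergence is at most $k/100$, that $N_*\le T/10$, and that $\langle w,s_i\rangle\le k/2$ for every codeword $w$ and every other cell $i$. By Markov's and Hoeffding's inequalities,
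$$\mathbb P_0(E)\ge0.9-\frac{10}m-me^{k/16}e^{-k/8}\ge\frac12$$
when $C_0$ is large. The event $E$ is determined by $O$, so (F.1) gives $\mathbb P_1(E)\ge1/8$.

Under $\mathbb P_1$, the optimal value is $\epsilon\lfloor T/2\rfloor$, and no trajectory has a larger sum of mean rewards. On $E$, the learner's sum falls short by at least
$$\frac\epsilon2\big(\lfloor T/2\rfloor-T/10\big)\ge\frac{\epsilon T}{10}.$$
Its average regret under $\mathbb P_1$ is therefore at least $\epsilon T/80=\Omega(d\sqrt{kT})$. Some instance in the support of $\mathbb P_1$ has at least this regret. ∎
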